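# Batch Size and Sparsity of Network Codes in a Multicast Switch

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how simple the code in a multicast crossbar switch with intra-flow network coding can be. Schedules are frame-based, with unrestricted frame length. For every family of scalar linear codes that permits uncoded transmission and is closed under direct sums and padding, we determine the speedup needed to serve all admissible traffic on switches of every size. The answer is a test on the erasure channel: when each coded packet is received with probability $x$, the expected number of unresolved dimensions per coded packet must not exceed $1-x+x\ln x$, up to a vanishing error. The lower bound comes from explicit traffic patterns and holds for every schedule.

It follows that no bounded batch size or coding window is optimal in this worst case. We find the exact speedup for batches of $g$ packets. It is about $1.729$, $1.634$ and $1.611$ for $g=2,3,4$, and it exceeds the unrestricted value $e/(e-1)$ by $\exp(-(0.226\ldots+o(1))g)$.

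In contrast, dense codes and large fields are unnecessary. For every number $K\ge2$ of inputs, binary codes in which each coded packet is the XOR of at most two packets need the same speedup as arbitrary intra-flow codes, in the worst case over traffic and number of outputs.

## I. Introduction

An input-queued crossbar switch moves packets from $K$ inputs to $N$ outputs. In one configuration of the fabric, each input offers a single packet, and each output takes at most one of the packets on offer. When packets have several destinations, the fabric can fall behind even though no port is overloaded. The usual remedy is *speedup*, which means running the fabric faster than the lines.

Kim, Sundararajan, Médard, Eryilmaz and Kötter [1] showed that coding among the packets of a flow can replace part of this speedup, and they identified the resulting rate region. Their scheme applies a maximum distance separable (MDS) code to all the packets that a flow sends in a frame. They reduce the field size to the largest fanout, but a coded packet may still depend on every packet of its flow in the frame.

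How far can this scheme be simplified before the required speedup rises? One could code over a few packets at a time, or keep long codes and make each coded packet cheap to compute. The stable set description in [1] does not settle either case, because it relies on every received packet being innovative. With a weaker code, it matters which packets an output hears. Moreover, the scheduler chooses which packets collide, so a lower bound must cover schedules that are tailored to the code.

Our measure is the speedup needed in the worst case over admissible traffic and over the number of outputs, with frames of any length. We obtain three results.

1. **A formula for the speedup of a family of codes (Theorem 3).** Consider scalar linear codes, in a family that permits uncoded transmission and is closed under direct sums and padding. Its worst-case speedup over all switch sizes is determined by its performance under independent erasures. We give traffic patterns on which no schedule can beat this test by more than a vanishing amount, and we show that independent random orderings at the inputs meet it.

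2. **XORs of two packets are optimal (Theorem 4).** With $K\ge2$ inputs, binary codes that combine at most two packets at a time have worst-case speedup exactly
$$\frac{1}{1-(1-1/K)^K}<\frac e{e-1}.$$
No intra-flow code, linear or not, does better. Encoding takes at most one XOR per coded packet, and decoding takes at most one XOR per delivered packet.

3. **Bounded batches are never optimal (Theorems 5 and 6).** If packets are coded in batches of at most $g$, the worst-case speedup over all switch sizes is an explicit number $\sigma_g>e/(e-1)$. We find the exact exponential rate at which the gap closes. The lower bound also holds for nonlinear batch codes, and a positive gap remains for linear sliding-window codes (Corollary 1).

These results compare worst cases. They do not say that sparse codes achieve the whole rate region of each pattern, and they give no bound on delay.

Section II reviews earlier work and fixes the model. Section III proves the general formula. Sections IV and V apply these tools to sparse codes and to short codes, and Section VI lists open questions. Three longer proofs are deferred to the Appendix.

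## II. Preliminaries

### A. Network coding in switches

The rate region with unrestricted intra-flow linear coding is described in [1, Theorem 6 and Corollary 3], and the field size bound is [1, Proposition 2]. For traffic made of unicasts and broadcasts, [1] and [2] bound the speedup by $\min\{(2K-1)/K,\,2N/(N+1)\}$. We allow arbitrary fanouts. Marsan *et al.* [3] proved that an uncoded switch with per-flow FIFO queues needs a speedup that grows with its size. The schemes below may serve the packets of a frame in any order, so that bound does not apply to them.

Batches, also called generations [4], and sparse combinations [5] are standard ways to reduce the cost of coding. The erasure curve that we use is an integral of the EXIT function of coding theory [6]. We know of no earlier determination of the speedup under either restriction.

### B. Random allocation

The two extreme constants in this paper have familiar sources. The number $1-(1-1/K)^K$ is the guarantee of fair contention resolution, due to Feige and Vondrák [7]. Together with the rate region of [1], their method gives the speedup of Theorem 4 for unrestricted codes. The content of that theorem is that two-packet XORs attain it. At the other extreme, the uncoded value $\sigma_1=2$ corresponds to the load threshold $1/2$ of cuckoo hashing [8].

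The closest technical work concerns orientations of random hypergraphs [9]–[11]. In particular, Lelarge [10, Theorem 2] computes the largest partial orientation of a uniformly random hypergraph. In our terms, this treats one output and identical MDS batches placed at random, and the function $1-x+x\ln x$ is implicit in his formula. We need an upper bound for arbitrary linear codes and a lower bound for arbitrary placements.

Both of our bounds use interpolation. The general idea is taken from the adaptive interpolation of Barbier and Macris [12] and the Hamilton–Jacobi approach of Mourrat [13]. No theorem from [7]–[13] is used in the proofs.

### C. Multicast switch model

A *flow* $f$ has an input, a set of destination outputs and a positive rate $r_f$, in packets per slot. As in [1], rates are taken to be rational. A traffic pattern is *admissible* if the rates sum to at most one at every input and every output. We call one configuration of the fabric a *step*, and write $[T]=\{1,\dots,T\}$.

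**Definition 1 (*Code*).** A *code* of dimension $k$ and length $n$ over a finite field $\mathbb F$ is a list of $n$ vectors that spans $\mathbb F^k$. Each vector gives the coefficients of one coded packet.

**Definition 2 (*Family*).** A *family* is a set of codes over one field that contains the uncoded packet ($k=n=1$) and is closed under direct sums, reordering of the list, and *padding*. Padding appends a zero vector (an idle step) or a unit vector (an uncoded packet).

**Example 1.** We shall study three families.

- $\mathcal X$ consists of the binary codes whose vectors have at most two nonzero entries.
- $\mathcal B_g$ consists of the direct sums of codes of dimension at most $g$, over a field with at least $2g$ elements. The summands are called *batches*.
- $\mathcal W_w$ consists of the codes, over any fixed field, in which each vector is supported within $w$ consecutive coordinates.

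**Definition 3 (*Scheme*).** A *scheme* with a frame of $F$ slots and $T$ steps encodes $k_f\ge r_fF$ packets of each flow $f$ with a code $C_f$. It assigns the coded packets of each input to distinct steps, and tells each output which input to listen to in each step. Every output must be able to decode all the flows destined to it. The *speedup* of the scheme is $T/F$.

Repeating a scheme gives the frame-by-frame service of [1, Section IV-B]. When we speak of nonlinear codes, a coded packet may be any function of the packets of its flow, or of its batch, and it has the size of one packet.

**Definition 4 (*Worst-case speedup*).** The speedup that a pattern *needs* under a family $\mathcal C$ is the infimum of $T/F$ over schemes with all codes in $\mathcal C$. Let $s_K(\mathcal C)$ be its supremum over all $N$ and all admissible $K\times N$ patterns, and let $s(\mathcal C)=\sup_{K\ge2}s_K(\mathcal C)$.

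## III. Erasures and Speedup

### A. The residual of a code

**Definition 5 (*Residual*).** Keep each vector of a code $C$ independently with probability $x$. The *residual* $D_C(x)$ is the dimension of $C$ minus the expected rank of the kept vectors.

The residual is additive under direct sums, and $D_C(0)=k$. We compare it with
$$\phi(x)=1-x+x\ln x,\qquad 0\le x\le1 .$$
A fixed number $K\ge2$ of inputs calls for a variant of $\phi$. Put
$$q_K=(1-1/K)^K,\qquad \psi_K(z)=1-(1-z/K)^K,\qquad \phi_K(x)=\max_{0\le z\le K}\,[\psi_K(z)-xz].$$
On $[0,K]$ the function $\psi_K$ is nondecreasing and $1$-Lipschitz. The maximum is attained at
$$z_K(x)=K\left(1-\min\{x,1\}^{1/(K-1)}\right)=-\phi_K'(x).$$
Hence $\phi_K(x)=0$ for $x\ge1$, while on $[0,1]$,
$$\phi_K(x)=1-Kx+(K-1)x^{K/(K-1)}\ \ge\ \max\{\phi(x),\ 1-q_K-x\}. \tag{1}$$
The first lower bound follows from $(K-1)(x^{1/(K-1)}-1)\ge\ln x$, and the second from taking $z=1$.

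**Definition 6 (*Good code*).** A code $C$ of length $n$ is *$\delta$-good* if
$$D_C(x)\le n(\phi(x)+\delta)\quad\text{for all }x\in[0,1].$$
It is *$(K,\delta)$-good* if the same holds with $\phi_K$ in place of $\phi$.

By (1), a $\delta$-good code is $(K,\delta)$-good for every $K$.

**Example 2.** The code that sends one packet twice has residual $(1-x)^2$. Since $\phi(1)=\phi'(1)=0$ and $\phi''\ge1$, we have $\phi(x)\ge(1-x)^2/2$. This code is therefore $0$-good.

### B. A lower bound on speedup

Let $\mathcal P_K$ be the following pattern. Each of the $K$ inputs has $K^2$ flows of rate $1/K^2$. For every set of $K^2$ flows among these $K^3$, there is one output that wants exactly that set. Every port has load one, so the pattern is admissible.

We shall show that any scheme for $\mathcal P_K$ yields a good code. The idea is to choose an output at random and find a set of steps in which it needs more packets than it can hear.

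A set function $h$ is *supermodular* if $h(S\cup S')+h(S\cap S')\ge h(S)+h(S')$. Let $S_x$ be the random subset of $[T]$ that contains each element independently with probability $1-x$. The first lemma is a form of the comparison between associated and independent variables in [15].

**Lemma 1.** *Let $h$ be a nondecreasing supermodular function on the subsets of $[T]$. Let the random set $S$ be a nondecreasing function of independent random variables, with $\Pr(t\in S)\ge1-x$ for every $t$. Then $\mathbb Eh(S)\ge\mathbb Eh(S_x)$.*

*Proof:* Let $X_t$ be the indicator of $t\in S$. For a fixed $t$, write $h=h_0+X_th_1$, where $h_0$ and $h_1$ depend only on the other indicators. The function $h_1$ is nonnegative and nondecreasing. Harris's inequality [14] states that bounded nondecreasing functions of independent variables have nonnegative covariance. Thus $\mathbb E[X_th_1]\ge(1-x)\mathbb Eh_1$.

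Replacing $X_t$ by a fresh independent indicator of mean $1-x$ therefore does not increase $\mathbb Eh$. The new set again satisfies the hypotheses, so we can do this for each $t$ in turn. ∎

**Lemma 2.** *Let $(h_f)$ be finitely many nondecreasing supermodular functions on the subsets of $[T]$, with nonnegative integer values. Let the $A_f$ be independent Poisson variables of mean $p$. For $0<x\le1$,*
$$\mathbb E\max_{S\subseteq[T]}\Big[\sum_fA_fh_f(S)-|S|\Big]\ \ge\ p\sum_f\mathbb Eh_f(S_x)-T\phi(x). \tag{2}$$

*Proof:* Let the $A_f$ have a variable mean $\tau\in[0,p]$. Introduce further independent Poisson variables $B_t$ with means $\theta_t\ge0$, and put
$$W(S)=\sum_fA_fh_f(S)+\sum_{t\in S}(B_t-1),\qquad v(\tau,\theta)=\mathbb E\max_SW(S).$$
The left side of (2) is $v(p,0)$.

Since $W$ is supermodular, its maximizers are closed under union. Let $S^*$ be the largest one. It is nondecreasing in $(A,B)$, by the following argument of Topkis [16]. Increasing these variables replaces $W$ by a function $W'$ for which $W'-W$ is nondecreasing. If $S'$ maximizes $W'$, then
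$$W'(S'\cup S^*)-W'(S')\ge W(S'\cup S^*)-W(S')\ge W(S^*)-W(S'\cap S^*)\ge0 .$$
So the largest maximizer of $W'$ contains $S^*$.

The derivative of an expectation with respect to a Poisson mean is the expected effect of raising that variable by one. Raising $B_t$ increases $\max W$ by one if $t\in S^*$. Otherwise it leaves $\max W$ unchanged, because $W$ is integer valued. Raising $A_f$ increases $\max W$ by at least $h_f(S^*)$. Therefore
$$\frac{\partial v}{\partial\theta_t}=\Pr(t\in S^*),\qquad \frac{\partial v}{\partial\tau}\ge\sum_f\mathbb Eh_f(S^*). \tag{3}$$

Let $D=\sum_f\mathbb Eh_f(S_x)$, fix $\eta>0$, and define
$$u(\tau,\theta)=v(\tau,\theta)-(1-x)\sum_t\theta_t-\tau(D-\eta).$$
We have $v(\tau,\theta)\ge v(0,\theta)=\sum_t(\theta_t-1+e^{-\theta_t})$. As $x>0$, the function $u$ tends to infinity with $\sum_t\theta_t$, so it attains a minimum on $[0,p]\times[0,\infty)^T$.

At a minimizer, the right derivative in each $\theta_t$ is nonnegative. By (3), $\Pr(t\in S^*)\ge1-x$ for all $t$. Lemma 1 and (3) then give $\partial u/\partial\tau\ge\eta$, which forces $\tau=0$. Consequently,
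$$u(p,0)\ge\min_\theta\sum_t\left(x\theta_t-1+e^{-\theta_t}\right)=-T\phi(x).$$
Letting $\eta\to0$ proves (2). ∎

**Theorem 1.** *Suppose that a scheme with codes in a family $\mathcal C$ serves $\mathcal P_K$ with speedup $s$. Then $\mathcal C$ contains a $(1/K)$-good code with $n/k\le s$.*

*Proof:* Let $C$ be the direct sum of all the codes $C_f$, padded with zero vectors to length $n=KT$. Its dimension $k=\sum_fk_f$ satisfies $KF\le k\le KT$. In particular, $n/k\le s$.

For $S\subseteq[T]$, let $h_f(S)$ be $k_f$ minus the rank of the vectors of $C_f$ sent outside $S$. Rank is submodular, so $h_f$ satisfies the hypotheses of Lemma 2. The vectors of $C_f$ occupy distinct steps, so $\mathbb Eh_f(S_x)=D_{C_f}(x)$.

An output that wants $f$ must hear at least $h_f(S)$ packets of $f$ during $S$. Every set $\mathcal A$ of at most $K^2$ flows is wanted by some output. Hence
$$\sum_{f\in\mathcal A}h_f(S)\le|S|\quad\text{for all }S. \tag{4}$$

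Draw $L$ flows uniformly with replacement, where $L$ is Poisson with mean $K^2$. The multiplicities $A_f$ are independent Poisson variables of mean $1/K$. Call a draw *surplus* if its index exceeds $K^2$ or it repeats an earlier draw. The expected number of surplus draws is at most
$$\mathbb E(L-K^2)^++\binom{K^2}{2}K^{-3}\le\frac K2+\frac K2=K.$$
By symmetry, each flow has at most $K^{-2}$ surplus draws in expectation.

The other draws satisfy (4), and $h_f\le k_f$. So the left side of (2) is at most $k/K^2\le T/K$. Lemma 2 now gives
$$D_C(x)/K-T\phi(x)\le T/K.$$
Thus $D_C(x)\le n(\phi(x)+1/K)$ for $x>0$, and also for $x=0$ by continuity. ∎

### C. An upper bound on speedup

For the converse, each input sends its coded packets in a random order. Each output then chooses what to listen to, knowing all the orders.

**Lemma 3.** *Fix $K\ge2$. Take $K$ lists of $T$ vectors each, whose concatenation $C$ has dimension $k$ and satisfies*
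$$D_C(x)\le T(\phi_K(x)+\delta)\quad\text{for all }x\in[0,1].$$
*Order the lists uniformly and independently, and write them as the rows of a $K\times T$ array. Let $\rho$ be the largest rank obtained by selecting one vector from each column. Then $\mathbb E\rho\ge k-\delta T-o(T)$, where the last term depends only on $K$ and $T$.*

See the Appendix for the proof.

**Theorem 2.** *Suppose that a family $\mathcal C$ contains a $(K,\delta)$-good code $C$ of dimension $k$ and length $n$. Then every admissible $K\times N$ pattern needs speedup at most $(1+N\delta)\,n/k$ under $\mathcal C$.*

*Proof:* Take a large integer $L$ for which every $r_fL$ is an integer, and set $F=kL$ and $T=nL$. Encode flow $f$ with the direct sum of $r_fL$ copies of $C$. Each input then has at most $T$ coded packets. Pad its list with zeros to length $T$, and order the lists uniformly and independently.

Fix an output, and replace the vectors of the flows it does not want by zero. At most $L$ copies of $C$ remain, so the total residual is at most $LD_C(x)\le T(\phi_K(x)+\delta)$. By Lemma 3, the output can listen so that it misses at most $\delta T+o(T)$ dimensions in expectation.

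For some choice of the orders, the outputs therefore miss at most $N\delta T+o(T)$ dimensions in total. A proper subspace can always be enlarged by a unit vector. So each missing dimension can be supplied by one extra step that carries an uncoded packet, and the codes stay in $\mathcal C$. The speedup is at most $(1+N\delta+o(1))T/F$. Let $L\to\infty$. ∎

### D. The speedup of a family

**Theorem 3.** *For every family $\mathcal C$ in the sense of Definition 2,*
$$s(\mathcal C)=\lim_{\delta\downarrow0}\ \inf\{\,n/k:\ \mathcal C\text{ contains a }\delta\text{-good code of dimension }k\text{ and length }n\,\}.$$

*Proof:* The infimum is nondecreasing as $\delta\downarrow0$, and it is at most $2$ by Example 2. So the limit $\ell$ exists. By Theorem 1, $s_K(\mathcal C)$ is at least the infimum for $\delta=1/K$, which gives $s(\mathcal C)\ge\ell$. By Theorem 2, a fixed admissible pattern needs speedup at most $(1+N\delta)\ell$ for every $\delta>0$, which gives $s(\mathcal C)\le\ell$. ∎

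## IV. Codes That Combine Two Packets

We first record a limit that applies to all intra-flow codes. We then meet it with codes built from graphs.

### A. A lower bound for all intra-flow codes

**Proposition 1.** *For every $K\ge2$, there is an admissible pattern with $K$ inputs on which every intra-flow scheme, linear or not, has speedup at least $1/(1-q_K)$.*

*Proof:* Give each input $K$ flows of rate $1/K$. Create an output for every way of choosing one flow from each input. In any step, at least a fraction $q_K$ of the outputs want none of the flows on offer. Each output must hear at least $F$ coded packets of the flows that it wants. Averaging over the outputs gives $(1-q_K)T\ge F$. ∎

### B. Codes from cubic graphs

A connected multigraph defines a code in $\mathcal X$. Place the zero packet at one vertex and an original packet at every other vertex, and send the XOR of the two ends of each edge. A receiver that holds a spanning tree decodes by walking outward from the zero vertex. In general, the number of unresolved dimensions is the number of components of the received subgraph minus one.

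Connected $3$-regular graphs of arbitrarily large girth exist [18]. Their residual is given by a standard percolation calculation, which we include. Define
$$\kappa(y)=\begin{cases}\left(\dfrac{y}{1-y}\right)^3\left(\dfrac23-y\right),&0\le y\le\frac12,\\[2mm] y-\dfrac13,&\frac12\le y\le1.\end{cases}$$

**Lemma 4.** *Delete each edge of a $3$-regular graph with $M$ edges independently with probability $y$. As the girth tends to infinity, the expected number of components divided by $M$ tends to $\kappa(y)$, uniformly in $y$.*

*Proof:* Consider first the infinite $3$-regular tree. Let $u$ be the probability that a given edge at a vertex does not start an infinite surviving path. It is the smallest nonnegative root of $u=y+(1-y)u^2$, so $u=\min\{1,y/(1-y)\}$. A vertex lies in a finite component with probability $u^3$. An edge survives and lies in a finite component with probability $(1-y)u^4$.

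The finite graph has $2M/3$ vertices, so at most $M/L$ components have more than $L$ vertices. For fixed $L$ and large girth, the remaining components are trees, and their number is their total number of vertices minus their total number of edges. The probability that a given vertex or edge lies in such a component is the same as in the infinite tree.

Letting first the girth and then $L$ tend to infinity gives the limit $\frac23u^3-(1-y)u^4=\kappa(y)$. The convergence is uniform because the normalized expectations are $1$-Lipschitz in $y$. ∎

These codes have rate tending to $2/3$, and we need rate $1-q_K$. Put
$$\lambda=\frac1{3q_K},\qquad\beta=\max\{\lambda-1,0\}.$$
The numbers $q_K$ increase from $1/4$ to $1/e$, and $q_5<1/3<q_6$. We modify a connected cubic graph $H$ with $M$ edges as follows.

- If $K\le5$, subdivide each edge independently with probability $\beta$.
- If $K\ge6$, contract each edge independently with probability $1-\lambda$.

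The resulting multigraph $H'$ is connected and has $\lambda M$ edges in expectation. Loops are kept, and give zero vectors.

Now erase each edge of $H'$ independently with probability $\varepsilon$. Call an edge of $H$ *broken* if an edge of $H'$ that came from it is erased. The edges of $H$ are broken independently, with probability
$$y(\varepsilon)=\lambda\varepsilon-\beta\varepsilon^2.$$
The components that remain of $H'$ correspond to the components of $H$ without its broken edges, together with the isolated subdivision vertices. There are $\beta\varepsilon^2M$ of the latter in expectation. By Lemma 4, as the girth of $H$ grows,
$$\frac{\mathbb E\,D_{H'}(1-\varepsilon)}{\lambda M}\ \longrightarrow\ G(\varepsilon):=\frac{\kappa(y(\varepsilon))+\beta\varepsilon^2}{\lambda}\quad\text{uniformly in }\varepsilon. \tag{5}$$

**Lemma 5.** *For every $K\ge2$, we have $G(1)=1-q_K$, and $G(\varepsilon)\le\phi_K(1-\varepsilon)$ for all $\varepsilon\in[0,1]$.*

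This calculus inequality is checked in the Appendix.

### C. Optimality

**Theorem 4.** *For every $K\ge2$,*
$$s_K(\mathcal X)=\frac1{1-(1-1/K)^K}.$$
*Arbitrary intra-flow codes have the same worst-case speedup. In particular, $s(\mathcal X)=e/(e-1)$.*

*Proof:* Since $\lambda$ is rational, so are the probabilities of the outcomes $H'$. Let $C\in\mathcal X$ be the direct sum of the codes of all outcomes, with integer multiplicities proportional to these probabilities. Then $D_C(1-\varepsilon)/n$ equals the left side of (5).

By Lemma 5, as the girth grows, $C$ is $(K,\delta)$-good with $\delta\to0$, and $k/n=D_C(0)/n\to1-q_K$. Theorem 2 shows that each admissible pattern needs speedup at most $1/(1-q_K)$. Proposition 1 gives the matching lower bound. ∎

**Remark 1.** The test explains why such a weak code suffices. An ideal code of rate $1-q_K$ has normalized residual $(1-q_K-x)^+$. Apart from $x=1$, this touches $\phi_K$ only at $x=(1-1/K)^{K-1}$. At that density, the surviving edges of our graphs almost form a forest, so almost none is redundant. At higher densities the graphs fall short of an MDS code, but there the test has slack.

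## V. Codes with Bounded Batches

### A. The exact speedup

For $0<x\le1$, let $Q_g$ be the number of independent trials, each with success probability $x$, that are needed to obtain $g$ successes. Put
$$R_g(s,x)=x\,\mathbb E\,(Q_g/g-s)^+$$
and
$$\sigma_g=\min\{\,s\ge1:\ R_g(s,x)\le s\,\phi(x)\text{ for all }0<x\le1\,\}. \tag{6}$$

**Lemma 6.** *The function $R_g(s,x)$ is convex and nonincreasing in $s$, and is linear between consecutive multiples of $1/g$. It is nonincreasing in $g$. A code of dimension $k$ and length $n$ has residual at least $kR_k(n/k,x)$, with equality for MDS codes.*

*Proof:* The claims about $s$ follow from the definition, since $Q_g$ is an integer. The waiting times between successes are exchangeable, so $\mathbb E[Q_k/k\mid Q_g]=Q_g/g$ for $k\le g$. Jensen's inequality gives $R_k\ge R_g$.

The residual is at least $\mathbb E(k-\mathrm{Bin}(n,x))^+$, with equality for MDS codes. After $n$ trials, each missing success takes $1/x$ further trials on average. Hence this expectation equals $x\,\mathbb E(Q_k-n)^+=kR_k(n/k,x)$. ∎

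In particular, $R_g(2,x)\le R_1(2,x)=(1-x)^2\le2\phi(x)$. So the minimum in (6) exists and is at most $2$. For $s<2$ we have $R_1(s,x)\ge(2-s)x(1-x)$, which exceeds $s\phi(x)$ just below $x=1$. Thus $\sigma_1=2$.

**Theorem 5.** *For every $g\ge1$, $s(\mathcal B_g)=\sigma_g$.*

*Proof:* Let $C$ consist of batches of dimensions $k_i\le g$ and lengths $n_i$. By Lemma 6,
$$D_C(x)\ge\sum_ik_iR_g(n_i/k_i,x)\ge kR_g(n/k,x).$$
If $C$ is $\delta$-good, then $s=n/k$ therefore satisfies
$$R_g(s,x)\le s(\phi(x)+\delta)\quad\text{for all }0<x\le1. \tag{7}$$
By Theorem 3, there are such codes with $\delta\to0$ and $s\to s(\mathcal B_g)$. Passing to the limit in (7) gives $s(\mathcal B_g)\ge\sigma_g$.

Conversely, let $s\in[\sigma_g,2]$ be rational. Take a direct sum of Reed–Solomon codes of dimension $g$ and lengths $\lfloor sg\rfloor$ and $\lceil sg\rceil$, with average length $sg$. These codes exist because the field has at least $2g$ elements. By Lemma 6, the sum has residual $kR_g(s,x)\le n\phi(x)$. It is $0$-good, so $s(\mathcal B_g)\le s$. ∎

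Table I lists numerical evaluations of (6). They are not used in any proof.

**Table I. Worst-case speedup with batches of at most $g$ packets**

| $g$ | 1 | 2 | 3 | 4 | 8 | unrestricted |
|---|---|---|---|---|---|---|
| Speedup | 2 | 1.729 | 1.634 | 1.611 | 1.586 | 1.582 |

**Remark 2.** The lower bound extends to nonlinear batch codes. By counting, an output must hear at least $k$ coded packets to decode a batch of $k$ packets. So the same schedule remains valid when every batch code is replaced by an MDS code over a large enough field. Theorem 1 then gives (7) with $\delta=1/K$, for some $s$ no larger than the speedup. This inequality does not involve the field, and we may let $K\to\infty$.

### B. The gap to unrestricted coding

**Theorem 6.** *For every $g$, we have $\sigma_g>e/(e-1)$. As $g\to\infty$,*
$$\sigma_g-\frac e{e-1}=e^{-(I+o(1))g},\qquad I=\frac{e-2}{e-1}\ln(e-1)=0.226\ldots$$

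The Appendix contains the proof. To come within $\eta$ of the best worst-case speedup, batches of $(1/I+o(1))\ln(1/\eta)$ packets are thus necessary and sufficient as $\eta\to0$.

Letting the batches overlap in a sliding window does not remove the gap.

**Corollary 1.** *For every $w\ge1$ and every finite field,*
$$s(\mathcal W_w)\ge\frac e{e-1}\left(1+\frac{e^{-3w}}{2w}\right).$$

*Proof:* Let $C\in\mathcal W_w$ be $\delta$-good, with $\delta\le0.03$. After taking a direct sum of copies of $C$, we may assume that $2w$ divides $k$. Keep each vector with probability $1/e$, and let $\nu$ be the expected number of kept vectors minus their expected rank. Then $D_C(1/e)=k-n/e+\nu$. Since $\phi(1/e)=1-2/e$,
$$k+\nu\le n(1-1/e+\delta). \tag{8}$$
In particular, $n\ge3k/2$.

Cut the coordinates into $k/(2w)$ consecutive blocks of size $2w$. Group the vectors by the block that contains their first nonzero coordinate, placing zero vectors anywhere. Each group spans at most $3w-1$ dimensions, and the group sizes $n_i$ have average at least $3w$. Hence
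$$\nu\ge\sum_i\mathbb E\big(\mathrm{Bin}(n_i,1/e)-3w+1\big)^+\ge\frac k{2w}\,e^{-3w},$$
because the summand is convex and nondecreasing in $n_i$. Substitute this in (8) and apply Theorem 3. ∎

## VI. Conclusion

The worst-case speedup of a family of linear intra-flow codes can be read from its behavior under independent erasures. This shows which costs of the scheme in [1] can be removed. The field can be binary and each coded packet can involve only two packets, with no loss in worst-case speedup. Bounding the batch or the window always causes a loss, although for batches the loss falls exponentially.

Several questions remain open. The patterns in our lower bounds have exponentially many outputs, and we do not know how many are needed. We have not determined $s_K(\mathcal B_g)$ for a fixed $K$. It would also be useful to know the shortest frames with which two-packet XORs approach the optimum, and how much of the rate region of a given pattern they achieve.

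## Appendix

### Proof of Lemma 3

We interpolate between an output that hears one vector per column and an output that hears whole columns.

Let $v_{ij}$ be the entry in row $i$ and column $j$. Following Edmonds [17], extend the field by independent indeterminates $\xi_{ij}$. For $t+a\le T$, let $U(t,a)$ be the span of

- the combinations $\sum_i\xi_{ij}v_{ij}$ for $j\le t$, and
- all the entries of the last $a$ columns.

Put $d(t,a)=k-\mathbb E\dim U(t,a)$, which is nonincreasing in $a$. If some of the combinations are independent, then by multilinearity of determinants, so is some selection of one entry from each of their columns. Hence $\rho\ge\dim U(t,0)$. With $b=\lceil T^{3/4}\rceil$, it is enough to prove
$$d(T-b,0)\le\delta T+o(T).$$

*The effect of one column.* Suppose that $t+a+b\le T$. Let $\mathcal F$ be the information in the first $t$ and last $a$ columns. Let $y_i$ be the fraction of the remaining entries of row $i$ that lie outside $U(t,a)$, and let $Z=\sum_iy_i$.

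The indeterminates of column $t+1$ are new, so its combination lies in $U(t,a)$ only if all its entries do. The rows are independent given $\mathcal F$. The conditional probability that this column increases the dimension is therefore
$$1-\prod_i(1-y_i)\ge\psi_K(Z),$$
by the inequality of arithmetic and geometric means.

Next put $Y=\dim U(t,a+b)-\dim U(t,a)$ and
$$\gamma=\frac{\mathbb EY}b=\frac{d(t,a)-d(t,a+b)}b\in[0,K].$$
Only entries outside $U(t,a)$ can contribute to $Y$, so $\mathbb E[Y\mid\mathcal F]\le bZ$.

Exchanging two entries of a row changes at most two generators of each space, and so changes $Y$ by at most $4$. The martingale that exposes the $KT$ entries one at a time thus has increments of absolute value at most $4$. This gives $\operatorname{Var}Y\le16KT$, and hence
$$\mathbb E(\gamma-Z)^+\le\frac{\mathbb E|Y-\mathbb EY|}b\le\eta:=\frac{4\sqrt{KT}}b.$$
Since $\psi_K$ is nondecreasing and $1$-Lipschitz, we conclude that
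$$d(t+1,a)\le d(t,a)-\psi_K(\gamma)+\eta. \tag{9}$$

*The induction.* For $m,a\ge0$, define
$$V(m,a)=\max_{0\le z\le K}[m\psi_K(z)-az].$$
This equals $m\phi_K(a/m)$ when $m>0$, and it is zero when $a\ge m$. Write $m=T-b-t$. We claim that for $0\le t\le T-b$,
$$d(t,a)\le V(m,a)+\Delta_t\quad\text{for all }0\le a\le T-t, \tag{10}$$
where
$$\Delta_0=\delta T+K\sqrt T+b,\qquad\Delta_{t+1}=\Delta_t+\eta+\omega_m,\qquad\omega_m=K(b/m)^{1/(K-1)}.$$

For $t=0$, the last $a$ columns contain a uniform $a$-subset of each row. This can be coupled with an independent sample of density $a/T$ so that the two differ in at most $\sqrt T$ entries in expectation. Therefore
$$d(0,a)\le D_C(a/T)+K\sqrt T\le V(T,a)+\delta T+K\sqrt T.$$
As $V(T,a)\le V(T-b,a)+b$, the claim holds for $t=0$.

Assume (10) for some $t$ with $m\ge1$, and first let $a\le m$. Put
$$z=z_K(a/m),\qquad c=V(m,a)+\Delta_t-d(t,a)\ge0.$$
The quotient $(V(m,a)-V(m,a+b))/b$ is the average of $z_K$ over $[a/m,(a+b)/m]$. It is at least $z-\omega_m$, because $|z_K(x)-z_K(x')|\le K|x-x'|^{1/(K-1)}$. Applying (10) at $a+b$ gives $\gamma\ge z-\omega_m-c/b$. Hence $\psi_K(\gamma)\ge\psi_K(z)-\omega_m-c$, and (9) yields
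$$d(t+1,a)\le V(m,a)-\psi_K(z)+\Delta_{t+1}=(m-1)\psi_K(z)-az+\Delta_{t+1}\le V(m-1,a)+\Delta_{t+1}.$$
For $a>m$, we use $d(t+1,a)\le d(t+1,m)\le\Delta_{t+1}$. This proves (10).

At $t=T-b$, the claim reads
$$d(T-b,0)\le\delta T+K\sqrt T+b+T\eta+\sum_{m=1}^{T}\omega_m.$$
Here $T\eta=O(T^{3/4})$. The last sum is $O(b\log T)$ for $K=2$, and $O(T(b/T)^{1/(K-1)})$ for fixed $K>2$. All terms after the first are $o(T)$. ∎

### Proof of Lemma 5

The function $y(\varepsilon)$ increases on $[0,1]$ from $0$ to $\min\{\lambda,1\}>1/2$. Let $\varepsilon_0$ satisfy $y(\varepsilon_0)=1/2$. For $\varepsilon\ge\varepsilon_0$, inequality (1) gives
$$G(\varepsilon)=\frac{\lambda\varepsilon-1/3}{\lambda}=\varepsilon-q_K\le\phi_K(1-\varepsilon).$$
This also gives the value of $G(1)$.

It remains to prove that on $(0,\varepsilon_0]$,
$$\kappa(y(\varepsilon))\le P(\varepsilon):=\lambda\phi_K(1-\varepsilon)-\beta\varepsilon^2.$$
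We know this at $\varepsilon_0$. So it suffices to show that $\kappa(y(\varepsilon))/\varepsilon^{5/2}$ is nondecreasing and $P(\varepsilon)/\varepsilon^{5/2}$ is nonincreasing on this interval. We use the following bounds.

- If $K\ge6$, then $\beta=0$ and $\varepsilon_0=3q_K/2<3/(2e)<5/9$.
- If $K\le5$, then $\beta/\lambda=1-3q_K\le1/4$. Also $y(\varepsilon)\ge\varepsilon$, so $\varepsilon_0\le1/2$.

*The first ratio.* On $(0,1/2]$, the function $\kappa(y)/y^3$ has derivative $(1-2y)/(1-y)^4\ge0$. Moreover,
$$y(\varepsilon)^3/\varepsilon^{5/2}=\varepsilon^{1/2}(\lambda-\beta\varepsilon)^3$$
is nondecreasing as long as $7\beta\varepsilon\le\lambda$. This holds on $(0,\varepsilon_0]$ in both cases.

*The second ratio.* We have $P(0)=P'(0)=0$, and
$$P''(\varepsilon)=\frac{\lambda K}{K-1}(1-\varepsilon)^{-(K-2)/(K-1)}-2\beta$$
is positive and nondecreasing. If $K\ge6$, then $P''(\varepsilon_0)/P''(0)\le1/(1-\varepsilon_0)<9/4$. If $K\le5$, then $2\beta\le\frac25\cdot\frac{\lambda K}{K-1}$, and so
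$$\frac{P''(\varepsilon_0)}{P''(0)}\le\frac{2^{3/4}-2/5}{1-2/5}<\frac94 .$$
Splitting the following integral at $u=3\varepsilon/5$, we obtain
$$\frac52P(\varepsilon)-\varepsilon P'(\varepsilon)=\frac12\int_0^\varepsilon(3\varepsilon-5u)P''(u)\,du\ge\varepsilon^2\left(\frac9{20}P''(0)-\frac15P''(\varepsilon_0)\right)\ge0 .$$
Thus $P(\varepsilon)/\varepsilon^{5/2}$ is nonincreasing. ∎

### Proof of Theorem 6

Write $\sigma=e/(e-1)$. Since $\mathbb EQ_g=g/x$,
$$R_g(s,x)=1-sx+x\,\mathbb E(s-Q_g/g)^+. \tag{11}$$
Let $I(x)=\sigma\,\mathrm{KL}(1/\sigma\,\|\,x)$, where $\mathrm{KL}$ is the binary relative entropy in nats. Direct calculation gives $I(1/e)=I$.

*Lower bound.* At $x=1/e$, (6) and (11) give
$$\sigma_g(1-1/e)\ge1+e^{-1}\,\mathbb E(\sigma_g-Q_g/g)^+.$$
Hence $\sigma_g\ge\sigma$, and then
$$\sigma_g-\sigma\ge\frac{\mathbb E(\sigma-Q_g/g)^+}{e-1}.$$
The right side is positive because $\Pr(Q_g=g)>0$. The expectation is also at least
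$$\frac1g\Pr(Q_g\le\sigma g-1)\ge\frac1g\Pr\big(\mathrm{Bin}(\lfloor\sigma g\rfloor-1,1/e)=g\big)=e^{-(I+o(1))g},$$
by Stirling's formula.

*Upper bound.* Fix $0<\eta<I$ and let $s=\sigma+e^{-(I-\eta)g}$. We check that $R_g(s,x)\le s\phi(x)$ for all $x$ when $g$ is large. Since $x\ln x\ge-1/e$, with equality only at $x=1/e$, the continuous function
$$\sigma\phi(x)-(1-\sigma x)^+ \tag{12}$$
is nonnegative on $[0,1]$ and vanishes only at $1/e$ and $1$. There are three ranges of $x$.

1. Choose a neighborhood of $1/e$, inside $(0,1/2)$, on which $I(x)\ge I-\eta/2$. There, the Chernoff bound gives $\Pr(Q_g\le\sigma g)\le e^{-gI(x)}$. By (11),
$$R_g(s,x)\le R_g(\sigma,x)\le\sigma\phi(x)+\sigma e^{-(I-\eta/2)g}.$$
This is at most $s\phi(x)$ for large $g$, because $\phi(x)\ge\phi(1/2)>0$.

2. Let $x\ge39/40$ and $g\ge4$. By Lemma 6,
$$R_g(s,x)\le R_4(3/2,x)=\tfrac14\,\mathbb E\big(4-\mathrm{Bin}(6,x)\big)^+\le\binom63(1-x)^3\le\frac{(1-x)^2}2\le s\phi(x).$$

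3. For all other $x$, the function (12) is bounded below by a positive constant. The variable $xQ_g/g$ has mean $1$ and variance at most $1/g$. Therefore $R_g(s,x)\le(1-\sigma x)^++g^{-1/2}\le s\phi(x)$ for large $g$.

Thus $\sigma_g\le\sigma+e^{-(I-\eta)g}$ for all large $g$, and $\eta$ was arbitrary. ∎

## References

[1] M. Kim, J. K. Sundararajan, M. Médard, A. Eryilmaz, and R. Kötter, "Network coding in a multicast switch," *IEEE Trans. Inf. Theory*, vol. 57, 2011. Numbering follows arXiv:0810.1735.

[2] M. Kim, J. K. Sundararajan, and M. Médard, "Network coding for speedup in switches," in *Proc. IEEE ISIT*, 2007. arXiv:0805.1088.

[3] M. Ajmone Marsan, A. Bianco, P. Giaccone, E. Leonardi, and F. Neri, "Multicast traffic in input-queued switches: Optimal scheduling and maximum throughput," *IEEE/ACM Trans. Netw.*, vol. 11, 2003.

[4] P. A. Chou, Y. Wu, and K. Jain, "Practical network coding," in *Proc. Allerton Conf.*, 2003.

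[5] M. Luby, "LT codes," in *Proc. IEEE FOCS*, 2002.

[6] A. Ashikhmin, G. Kramer, and S. ten Brink, "Extrinsic information transfer functions: Model and erasure channel properties," *IEEE Trans. Inf. Theory*, vol. 50, 2004.

[7] U. Feige and J. Vondrák, "The submodular welfare problem with demand queries," *Theory of Computing*, vol. 6, 2010.

[8] R. Pagh and F. F. Rodler, "Cuckoo hashing," *J. Algorithms*, vol. 51, 2004.

[9] P. Gao and N. Wormald, "Orientability thresholds for random hypergraphs," arXiv:1009.5489.

[10] M. Lelarge, "A new approach to the orientation of random hypergraphs," arXiv:1201.5335.

[11] M. Leconte, M. Lelarge, and L. Massoulié, "Convergence of multivariate belief propagation, with applications to cuckoo hashing and load balancing," arXiv:1207.1659.

[12] J. Barbier and N. Macris, "The adaptive interpolation method: A simple scheme to prove replica formulas in Bayesian inference," *Probab. Theory Related Fields*, vol. 174, 2019.

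[13] J.-C. Mourrat, "Hamilton–Jacobi equations for mean-field disordered systems," *Ann. Henri Lebesgue*, vol. 4, 2021.

[14] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[15] T. C. Christofides and E. Vaggelatou, "A connection between supermodular ordering and positive/negative association," *J. Multivariate Anal.*, vol. 88, 2004.

[16] D. M. Topkis, "Minimizing a submodular function on a lattice," *Oper. Res.*, vol. 26, 1978.

[17] J. Edmonds, "Systems of distinct representatives and linear algebra," *J. Res. Nat. Bur. Standards*, vol. 71B, 1967.

[18] P. Erdős and H. Sachs, "Reguläre Graphen gegebener Taillenweite mit minimaler Knotenzahl," *Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe*, vol. 12, 1963.
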